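# A Lyapunov Function for Extended Kalman Filter Training: Nonconvex Convergence without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Kalman filter (EKF) has been used to train neural networks since 1988, and it coincides with the online natural gradient. Its nonconvex convergence theory relies on controlling the eigenvalues of the covariance matrix. That control is assumed, deduced from a nonsingular Fisher matrix, or enforced by changing the algorithm. The theory of stochastic gradient descent (SGD) needs none of these.

We remove this requirement. For smooth nonconvex regression with a bounded Jacobian and an ABC-type noise bound, we give an explicit function of the risk and the covariance trace that decreases in expectation at every measurement update. It follows that the global and decoupled EKF, with suitable process noise, attain the $\mathcal O(1/\sqrt T)$ stationarity rate of SGD from any initialization, even when the Fisher matrix is singular everywhere. We prove a matching lower bound, which shows that the rate without process noise is $\Theta(1/\ln T)$. The risk converges on all such problems if and only if the process noise is summable. For bounded residual moments, we also characterize the forgetting schedules that guarantee approach to stationarity. In particular, the undamped online natural gradient with learning rate of order $t^{-\alpha}$, $0<\alpha<1$, can keep the gradient norm above one forever.

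## 1 Introduction

The EKF trains a model by treating its weights as a hidden state and each example as a noisy measurement (Singhal & Wu, 1988; Puskorius & Feldkamp, 1991). The same recursion is the incremental Gauss–Newton method (Bertsekas, 1996) and the online natural gradient (Amari, 1998; Ollivier, 2018). In practice, its covariance is kept from shrinking too fast by adding process noise or by using a forgetting factor.

A basic question about this algorithm has remained open: **does it find stationary points of a smooth nonconvex risk, and how fast, when nothing is assumed about the rank of the Fisher matrix?** The covariance acts as a matrix step size. It need not decay in directions that the data fail to excite, and its update depends on the current sample. Standard stochastic approximation theorems therefore do not apply. The singular case matters, since it occurs whenever a network has a redundant unit or more weights than training targets.

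Cénac et al. (2020) identify this obstacle. They either assume a uniformly positive definite Fisher matrix or add artificial random terms to the inverse covariance, and their experiments suggest that these terms are needed only for the proof.

We answer the question for the standard algorithm. We determine its worst-case rate in the number of samples, and give necessary and sufficient conditions on both kinds of schedule. To our knowledge, these are the first non-asymptotic stationarity guarantees for the EKF on nonconvex problems without an excitation condition. Table 1 compares them with earlier work.

**Table 1: Assumptions and guarantees for EKF training.**

| Reference | Setting | Control of the covariance | Nonconvex finite-time rate |
|---|---|---|---|
| Bertsekas (1996) | Cyclic data, bounded iterates | Full-rank Jacobians | No |
| Vural et al. (2019) | Small initial error | Two-sided bounds assumed | No |
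| Cénac et al. (2020) | Nonlinear regression | Uniform excitation or added perturbation | No |
| de Vilmarest & Wintenberger (2021) | Generalized linear models | Nonsingular design; truncation for logistic loss | No |
| **This paper** | Nonconvex, any initialization | **None required** | $\mathcal O(1/\sqrt T)$ |

### 1.1 Related Works

We group earlier analyses by how they control the covariance.

**Rank and Curvature Conditions:** Bertsekas (1996) proves that limit points are stationary for cyclic data, under a full-rank condition and bounded iterates. Moriyama et al. (2003) add a variable step size. Gürbüzbalaban et al. (2015) obtain linear rates for that variant under strong convexity and gradient growth.

**Modified Recursions:** The ODE method for recursive identification uses projection and regularization (Ljung & Söderström, 1983). For a perturbed Gauss–Newton recursion, Cénac et al. (2020) prove convergence of the risk and of a subsequence of gradients. Their rates hold on the event of convergence to the true parameter. Bercu et al. (2020) and de Vilmarest & Wintenberger (2021) treat logistic regression by truncating the curvature.

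**Local Analyses:** Krener (2002) and Massé & Ollivier (2020) prove convergence from a neighborhood of the target. Vural et al. (2019) study the decoupled EKF under a small initial error and assumed bounds on the covariance.

**First-Order Methods:** SGD has rate $\mathcal O(1/\sqrt T)$ under bounded variance (Ghadimi & Lan, 2013) and under the ABC inequality (Khaled & Richtárik, 2023). For Adam, Jin et al. (2024) absorb errors of the form "loss times decrease of the step size" into a multiplicative weight. Section 4.2 uses a version of that technique.

## 2 Preliminaries

Let $(X_t,Y_t)$ be i.i.d. copies of $(X,Y)$ with $Y\in\mathbb R^m$. The model $h(x,\theta)\in\mathbb R^m$ is differentiable in $\theta\in\mathbb R^d$ and may be misspecified. Define
$$
r=h(X,\theta)-Y,\qquad J=\partial_\theta h(X,\theta),\qquad f(\theta)=\tfrac12\mathbb E\|r\|^2,\qquad F(\theta)=\mathbb E[J^\top J].
$$
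We call $f$ the risk and $F$ the Fisher matrix, and set $f^*=\inf f$.

### 2.1 The Extended Kalman Filter

Fix a partition of the $d$ coordinates into groups. The map $\mathcal B$ sets to zero all matrix entries that link different groups. One group gives the global EKF, and several give the decoupled EKF.

**Algorithm 1 (EKF training).** The inputs are $\theta_1\in\mathbb R^d$, $P_1=pI$ with $p>0$, and deterministic schedules $q_t\ge0$ and $\lambda_t\in(0,1]$. For $t=1,2,\dots$:

1. Compute $r_t=h(X_t,\theta_t)-Y_t$ and $J_t=\partial_\theta h(X_t,\theta_t)$.
2. Compute $S_t=I+J_tP_tJ_t^\top$ and $K_t=P_tJ_t^\top S_t^{-1}$.
3. Set $\theta_{t+1}=\theta_t-K_tr_t$.
4. Set $P_{t+1}=\lambda_t^{-1}\mathcal B(P_t-K_tJ_tP_t)+q_tI$.

A fixed measurement covariance reduces to this form by whitening, and a mini-batch by stacking.

We write $g_t=\nabla f(\theta_t)$ and $\|v\|_P^2=v^\top Pv$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. The $\sigma$-algebra $\mathscr F_t$ is generated by the first $t$ samples, so $\theta_t$ and $P_t$ are $\mathscr F_{t-1}$-measurable.

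### 2.2 Assumptions

**Assumption 2.1 (Smooth Risk).** The risk is finite, and $\nabla f(\theta)=\mathbb E[J^\top r]$ is $L$-Lipschitz.

**Assumption 2.2 (Bounded Jacobian).** There is $G>0$ such that $\|J\|\le G$ a.s. for every $\theta$.

**Assumption 2.3 (Conditional ABC Inequality).** There are $A,C\ge0$ such that, for every $\theta$,
$$
\mathbb E[\|r\|^2\mid X]\le W(\theta):=A(f(\theta)-f^*)+C\quad\text{a.s.}
$$

A further term $B\|\nabla f\|^2$ would add no generality, because $\|\nabla f\|^2\le2L(f-f^*)$.

### 2.3 Comparison with Excitation Conditions

Uniform excitation requires $F(\theta)\succeq\mu I$ for all $\theta$. Our assumptions place no lower bound on $F$ and no bound on the iterates. Assumptions 2.2 and 2.3 are not nested with the moment conditions of Cénac et al. (2020), who allow unbounded Jacobians but bound $\mathbb E\|J^\top r\|^2$ uniformly in $\theta$.

Assumption 2.3 holds for uniform sampling from any $n$ data points, with $A=2n$ and $C=2nf^*$. It holds with $A=0$ when $h$ and $\mathbb E[\|Y\|^2\mid X]$ are bounded. All three assumptions hold, for example, for a one-hidden-layer tanh network of any width with fixed output weights and bounded data. Corollary 3.1 treats general smooth networks.

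The positive results use the squared loss only through the stated assumptions, the lower bound $f^*$, and the fact that $J$ does not depend on $Y$. They therefore also cover binary cross-entropy when the logit $z$ and its first two derivatives are bounded. In that case take $J=\sqrt{\sigma'(z)}\,\partial_\theta z$ and $r=(\sigma(z)-Y)/\sqrt{\sigma'(z)}$, where $\sigma$ is the sigmoid.

The negative results use a much smaller class. An **elementary instance** has a single data point with $Y=0$, and a $C^\infty$ model $h(\theta)$ that is bounded together with its first two derivatives. It satisfies Assumptions 2.1–2.3 with $A=0$.

### 2.4 Hyperparameter Settings

We study process noise ($\lambda_t\equiv1$) and forgetting ($q_t\equiv0$) separately. In both cases, the role of the learning rate is played by the deterministic sequence
$$
\eta_1=p,\qquad \eta_{t+1}=\frac{\eta_t}{\lambda_t(1+G^2\eta_t)}+q_t.\tag{1}
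$$
We also define
$$
M_T=d\Big(p+\sum_{t<T}q_t\Big),\qquad \Gamma_t=\prod_{k<t}\lambda_k^{-1},\qquad \Sigma_t=\sum_{k\le t}\Gamma_k .
$$
No result requires $p$ or $q_t$ to be small relative to the problem constants.

## 3 Theoretical Results

Put $\kappa=L+(A+6)G^2$ and $a=\kappa A$. Our bounds are stated in terms of
$$
V(\theta,\rho)=f(\theta)-f^*+\kappa W(\theta)\int_0^\rho e^{ax}\,dx
=e^{a\rho}(f(\theta)-f^*)+\kappa C\int_0^\rho e^{ax}\,dx.\tag{2}
$$
When $A=0$, this is $f(\theta)-f^*+\kappa C\rho$.

### 3.1 Non-Asymptotic Rates

**Theorem 3.1 (Matching Upper and Lower Bounds).** Let $\lambda_t\equiv1$, and fix any $p$, $(q_t)$ and $T$.

(i) Under Assumptions 2.1–2.3,
$$
\sum_{t=1}^T\eta_t\,\mathbb E\|g_t\|^2\le2V(\theta_1,M_T).
$$

(ii) There is an elementary instance with $d=1$, $G^2=2$, $L=4$, $A=0$, $C=10$ and $f(\theta_1)-f^*=3/2$ on which
$$
\min_{t\le T}\|g_t\|^2\ge\min\Big\{\frac14,\ \frac1{24\sum_{t\le T}\eta_t}\Big\}.
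$$

Thus, whenever $M_T$ stays bounded, the worst-case value of $\min_{t\le T}\mathbb E\|g_t\|^2$ is of order $1/\sum_{t\le T}\eta_t$. For positive nonincreasing $q_t$, Property 2 below gives
$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le\frac{2V(\theta_1,M_T)}{T\min\{p,\sqrt{q_T}/G\}}.
$$
For every fixed $p,q>0$ we obtain the following rates.

- If $q_t=q/T$, the average is $\mathcal O(1/\sqrt T)$.
- If $q_t=q/(t\ln^2(t+1))$, the average is $\mathcal O(\ln T/\sqrt T)$, without knowledge of $T$.
- If $q_t=0$, then $\sum_{t\le T}\eta_t=\Theta(\ln T)$, and the worst-case rate of the best iterate is $\Theta(1/\ln T)$.

**Remark 1 (Constants).** Taking $p=b/d$ and $q_t=b/(dT)$ bounds the average by
$$
2V(\theta_1,2b)\max\Big\{\frac d{bT},\ G\sqrt{\frac d{bT}}\Big\}.
$$
If $2ab\le1$, the exponential factors in (2) are at most $e$, so the tuned bound is polynomial in all constants. It has a factor $\sqrt d$ that the SGD bound does not have. We claim tightness only in $T$.

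### 3.2 Asymptotic Convergence

**Theorem 3.2 (Summable Process Noise Is Necessary and Sufficient).** Let $\lambda_t\equiv1$.

(i) Suppose $\sum_tq_t<\infty$ and Assumptions 2.1–2.3 hold. Then $f(\theta_t)$ converges a.s. to a finite limit, $\sum_t\eta_t\|g_t\|^2<\infty$ a.s., and
$$
\frac1T\sum_{t=1}^T\|g_t\|^2\to0\quad\text{a.s. and in }L_1.
$$
For each $\delta\in(0,1)$, we have $\sup_t f(\theta_t)-f^*\le V(\theta_1,M_\infty)/\delta$ with probability at least $1-\delta$.

(ii) Suppose $\sum_tq_t=\infty$. For every $p$ there is an elementary instance with $d=m=1$ on which $f(\theta_t)$ takes each of the values $1/2$ and $2$ infinitely often, and $\limsup_t\|g_t\|\ge1$.

**Corollary 3.1 (General Smooth Networks).** Let $\lambda_t\equiv1$ and $\sum_tq_t<\infty$. In place of Assumptions 2.1–2.3, suppose that $X$ has compact support, $\mathbb E[\|Y\|^2\mid X]$ is bounded, and $h,\partial_\theta h,\partial_\theta^2h$ are jointly continuous. Then, almost surely on the event $\sup_t\|\theta_t\|<\infty$, the risk converges and $T^{-1}\sum_{t\le T}\|g_t\|^2\to0$.

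Convergence of the gradient at the last iterate needs a further hypothesis.

**Theorem 3.3 (Last Iterate).** Let $\lambda_t\equiv1$ and $\sum_tq_t<\infty$.

(i) Under Assumptions 2.1–2.3, $\|g_t\|\to0$ a.s. and in $L_1$ in each of these cases:

- (a) Every sequence along which $\nabla f\to0$ satisfies $f\to f^*$. In this case $f(\theta_t)\to f^*$ a.s. as well.
- (b) There are $\varepsilon_0,\mu>0$ such that $F(\theta)\succeq\mu I$ whenever $\|\nabla f(\theta)\|\le\varepsilon_0$.

(ii) For every $p$ and every summable $(q_t)$, there is an elementary instance with $d=2$ on which $f(\theta_t)\equiv1$ and $\limsup_t\|g_t\|\ge1$.

Case (a) includes Polyak–Łojasiewicz risks with singular $F$. Case (b) asks for excitation only at nearly stationary points. Part (ii) shows that the average in Theorem 3.2 cannot be dropped in general.

### 3.3 Forgetting and the Online Natural Gradient

**Theorem 3.4 (Exact Threshold for Forgetting).** Let $q_t\equiv0$.

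(i) Under Assumptions 2.1–2.3 with $A=0$,
$$
\sum_{t\ge1}\frac{\mathbb E\|g_t\|^2}{\Sigma_t}\le2(p^{-1}+G^2)V(\theta_1,dp).
$$
Hence $\liminf_t\|g_t\|=0$ a.s. if $\sum_t1/\Sigma_t=\infty$.

(ii) If $\sum_t1/\Sigma_t<\infty$, then for every $p$ there is an elementary instance with $d=m=2$ on which $\|g_t\|\ge1$ for all $t$.

If $1-\lambda_t\ge c/t$ for some $c>0$, then $\Gamma_t\ge t^c$ and part (ii) applies.

**Remark 2 (Online Natural Gradient).** With learning rate and Fisher decay rate both equal to $\gamma_t\in(0,1)$, this method is
$$
\widehat F_t=(1-\gamma_t)\widehat F_{t-1}+\gamma_tJ_t^\top J_t,\qquad \theta_{t+1}=\theta_t-\gamma_t\widehat F_t^{-1}J_t^\top r_t .
$$
Take $\widehat F_0$ to be a positive multiple of $I$. The substitution $\widehat F_t/\gamma_t=P_t^{-1}+J_t^\top J_t$ gives the global EKF with $\lambda_t=\gamma_t(1-\gamma_{t+1})/\gamma_{t+1}$ (Ollivier, 2018).

The choice $\gamma_t=1/(t+1)$ gives $\lambda_t=1$, which is covered by Theorem 3.2(i). For $\gamma_t=(t+1)^{-\alpha}$ with $0<\alpha<1$, we have $1-\lambda_t\ge(1-\alpha)(t+1)^{-\alpha}$. For $\gamma_t=c/(t+c)$ with $c>1$, we have $1-\lambda_t=(c-1)/(t+c)$. Both families fall under Theorem 3.4(ii), so the Robbins–Monro conditions do not suffice for this method.

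## 4 Framework for Analyzing the EKF

### 4.1 Key Properties of the Covariance

Define the covariance decrement $D_t=K_tJ_tP_t$ and its trace $\Delta_t=\operatorname{tr}D_t$. We drop the time index when discussing one step.

**Property 1.** For $P\succ0$ and $\|J\|\le G$,
$$
P-D=(P^{-1}+J^\top J)^{-1},\qquad K=(P-D)J^\top,\qquad I-S^{-1}=JK,
$$
$$
KK^\top\preceq D\preceq P,\qquad \frac{\|JP\|_{\rm F}^2}{1+G^2\|P\|}\le\Delta\le\|JP\|_{\rm F}^2.
$$

**Property 2.** For all $t$, we have $P_t\succeq\eta_tI$ and $\operatorname{tr}P_{t+1}=(\operatorname{tr}P_t-\Delta_t)/\lambda_t+dq_t$. Moreover,
$$
\eta_t\ge\frac{\Gamma_t}{(p^{-1}+G^2)\Sigma_t}.
$$
If $\lambda_t\equiv1$ and $q_t$ is nonincreasing, then also $\eta_t\ge\min\{p,\sqrt{q_t}/G\}$.

Without forgetting, these properties give $\sum_{t\le T}\|K_t\|^2\le\sum_{t\le T}\Delta_t\le M_T$ on every path. So the gains can be square-summable even if $P_t$ does not tend to zero. This telescoping is classical for recursive least squares (Goodwin & Sin, 1984).

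### 4.2 Establishing the Descent Inequality

**Lemma 4.1 (Descent Inequality).** Let Assumptions 2.1–2.3 hold. Fix $\theta$, $P\succ0$ and $\rho\ge\operatorname{tr}P$. If $K$, $r$ and $\Delta$ are computed from a fresh sample, then
$$
\mathbb E\,V(\theta-Kr,\ \rho-\Delta)\le V(\theta,\rho)-\tfrac12\|\nabla f(\theta)\|_P^2 .
$$

Two errors can increase the risk in one step. One comes from curvature. The other is the bias $\mathbb E[Kr]-P\nabla f$, which arises because the gain depends on the sample. Both contribute terms of order $W(\theta)\,\mathbb E\Delta$, and $W$ grows with the risk.

Jin et al. (2024) absorb errors of this shape with a product of conditional expectations of step-size decrements. Such a product has no deterministic bound in general. We use the realized decrements, through the factor $e^{a\rho}$. It lies between $1$ and $e^{aM_T}$ on every path, so the conclusions hold in expectation for every initial covariance.

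The price is that the one-step weight $w=e^{-a\Delta}$ is correlated with the update. We therefore measure descent along the weighted mean
$$
v=P^{-1}\mathbb E[wKr].
$$
Both $\|Pv\|$ and $\|\nabla f-v\|$ are of order $\sqrt{W\,\mathbb E\Delta}$. The coefficient of their product grows like $\sqrt\kappa$, while the gain from decreasing $\rho$ grows like $\kappa$. Our choice of $\kappa$ makes the gain dominate.

### 4.3 Deriving Rates and Almost Sure Convergence

Let $\rho_t=M_T-\sum_{k<t}\Delta_k$, which is the current trace plus all trace still to be injected. Lemma 4.1 makes $V(\theta_t,\rho_t)$ a nonnegative supermartingale. This gives the positive parts of Theorems 3.1 and 3.2. For forgetting, we divide $V$ by $\Gamma_t$.

For Theorem 3.3(b), the steps with a large gradient have finite total weight $\sum\eta_t$, and all other steps excite every direction. We show that this forces $\operatorname{tr}P_t=\mathcal O(\eta_t)$ a.s. A crossing argument then applies, as for SGD (Bertsekas & Tsitsiklis, 2000).

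### 4.4 Establishing Necessity

We prescribe residuals and Jacobians along a trajectory, then interpolate them by a smooth model, in the manner of Cartis et al. (2010). A weakly excited coordinate keeps a large variance and takes relatively long steps. These steps leave the model enough room to undo the descent. The mechanism is related to covariance windup and bursting in adaptive control (Anderson, 1985).

## 5 Conclusion

A single Lyapunov function gives a nonconvex theory of EKF training without excitation, projection or damping. Process noise recovers the rate of SGD, and its summability is exactly what guarantees convergence of the risk. Forgetting can prevent any approach to stationarity.

The results have three limits. Fully trained deep networks usually violate global smoothness, and we cover them only on the event of bounded iterates. The nonconvergence examples depend on the schedule and have unbounded iterates. Finally, we do not know whether the factor $\sqrt d$ in Remark 1 is necessary.

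## Appendix A: Proofs of the Properties of the Covariance

**Proof of Property 1.** The first identity is the Woodbury formula, and it implies $D\preceq P$. Since $JPJ^\top=S-I$ and $KS=PJ^\top$,
$$
(P-D)J^\top=PJ^\top-K(S-I)=K,\qquad JK=(S-I)S^{-1}=I-S^{-1}.
$$
Finally, $D=KSK^\top=PJ^\top S^{-1}JP$ and $I\preceq S\preceq(1+G^2\|P\|)I$. These give the remaining inequalities. ∎

**Proof of Property 2.** The map $\mathcal B$ preserves the trace, the identity and the semidefinite order. This gives the trace recursion. If $P_t\succeq\eta_tI$, then Property 1 gives
$$
P_t-D_t\succeq\frac{\eta_t}{1+G^2\eta_t}I,\tag{3}
$$
so $P_{t+1}\succeq\eta_{t+1}I$.

By (1), $\Gamma_{t+1}/\eta_{t+1}\le\Gamma_t/\eta_t+G^2\Gamma_t$. Summing and using $\Sigma_t\ge1$ gives $\Gamma_t/\eta_t\le(p^{-1}+G^2)\Sigma_t$.

For the last claim, let $b_t=\min\{p,\sqrt{q_t}/G\}$, so that $\eta_1\ge b_1$. If $\eta_t\ge b_t$, then
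$$
\eta_{t+1}\ge\frac{b_t}{1+G^2b_t}+q_t\ge b_t-G^2b_t^2+q_t\ge b_t\ge b_{t+1}.\qquad∎
$$

## Appendix B: Lemmas from Probability and Interpolation

The first lemma collects standard facts; see Neveu (1975) for (a)–(c).

**Lemma B.1.**

- (a) A nonnegative supermartingale $(U_t)$ converges a.s. to a finite limit, and $\mathbb P(\sup_tU_t>x)\le\mathbb EU_1/x$ for $x>0$.
- (b) For square-integrable martingale differences $\xi_t$, the series $\sum\xi_t$ converges a.s. on the event $\sum\mathbb E[\|\xi_t\|^2\mid\mathscr F_{t-1}]<\infty$.
- (c) For nonnegative adapted $\zeta_t$, the series $\sum\zeta_t$ converges a.s. on the event $\sum\mathbb E[\zeta_t\mid\mathscr F_{t-1}]<\infty$.
- (d) (Kronecker.) If $\sum b_t/t$ converges, then $T^{-1}\sum_{t\le T}b_t\to0$.

**Lemma B.2 (Interpolation).** Let $x_1<x_2<\cdots$ tend to infinity, and put $\ell_t=\min\{1,x_{t+1}-x_t\}$. Suppose that real sequences $(z_t)$ and $(z_t')$ satisfy, for some constant $c$,
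$$
|z_{t+1}-z_t|\le c\ell_t^2,\qquad |z_t'|+|z_{t+1}'|\le c\ell_t .
$$
Then there is $\varphi\in C^\infty(\mathbb R)$ with $\varphi'$ and $\varphi''$ bounded, $\varphi(x_t)=z_t$ and $\varphi'(x_t)=z_t'$. If $(z_t)$ is bounded, so is $\varphi$.

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $x\le x_1$, set $\varphi(x)=z_1+z_1'(x-x_1)\chi(x_1-x)$. On $[x_t,x_{t+1}]$, set
$$
\varphi(x)=z_{t+1}+\big[z_t-z_{t+1}+z_t'(x-x_t)\big]\chi\Big(\frac{x-x_t}{\ell_t}\Big)+z_{t+1}'(x-x_{t+1})\chi\Big(\frac{x_{t+1}-x}{\ell_t}\Big).
$$
Near each $x_t$ this equals $z_t+z_t'(x-x_t)$, so $\varphi$ is smooth and interpolates the data. Where a cutoff is nonzero, its affine factor is $\mathcal O(\ell_t^2)$ with slope $\mathcal O(\ell_t)$. The $k$-th derivative of the cutoff is $\mathcal O(\ell_t^{-k})$. The product rule now bounds $\varphi-z_{t+1}$, $\varphi'$ and $\varphi''$ uniformly in $t$. ∎

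## Appendix C: Supporting Lemmas and Proofs of the Guarantees

### C.1 Dependencies and Statements of the Lemmas

Lemma 4.1 implies Theorems 3.1(i), 3.2(i) and 3.4(i). Theorem 3.2(i) is used for Corollary 3.1 and for the next two lemmas, which in turn give Theorem 3.3(i). Both lemmas assume $\lambda_t\equiv1$, $M:=M_\infty<\infty$ and Assumptions 2.1–2.3.

**Lemma C.1.** Let $e_t=\theta_{t+1}-\theta_t+P_tg_t$. Then $\sum_te_t$ converges a.s.

**Lemma C.2.** Under condition (b) of Theorem 3.3, $\sup_t\operatorname{tr}P_t/\eta_t<\infty$ a.s.

### C.2 Proofs of the Lemmas and the Theorems

#### C.2.1 Proof of Lemma 4.1

Write $g=\nabla f(\theta)$, $W=W(\theta)$ and $\theta^+=\theta-Kr$. Define
$$
w=e^{-a\Delta},\qquad \widetilde\Delta=\int_0^\Delta e^{-ax}dx,\qquad \beta=W\,\mathbb E\widetilde\Delta .
$$
Since $0<w\le1$ and the integrand is at least $w$,
$$
w^2\Delta\le w\Delta\le\widetilde\Delta,\qquad (1-w)^2\le1-w=a\widetilde\Delta.\tag{4}
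$$
The variable $\widetilde\Delta$ depends on the sample only through $X$. Hence Assumption 2.3 gives
$$
\mathbb E[\widetilde\Delta\|r\|^2]\le\beta.\tag{5}
$$

*Step 1: the increment of $V$.* The two forms of (2) give
$$
V(\theta,\rho-\Delta)-V(\theta,\rho)=-e^{a\rho}\kappa W\widetilde\Delta,
$$
$$
V(\theta^+,\rho-\Delta)-V(\theta,\rho-\Delta)=e^{a\rho}w\,(f(\theta^+)-f(\theta)).
$$
Adding them and taking expectations,
$$
\mathbb EV(\theta^+,\rho-\Delta)-V(\theta,\rho)=e^{a\rho}\Big(\mathbb E\big[w(f(\theta^+)-f(\theta))\big]-\kappa\beta\Big).\tag{6}
$$

*Step 2: the weighted mean step.* Let $v=\mathbb E[wJ^\top S^{-1}r]$, so that $Pv=\mathbb E[wKr]$. Property 1 gives $\|K\|^2\le\Delta$. By Jensen's inequality, (4) and (5),
$$
\|Pv\|^2\le\mathbb E[w\|Kr\|^2]\le\beta.\tag{7}
$$

*Step 3: the bias.* We have $g-v=\mathbb E[Nr]$ with $N=J^\top(I-wS^{-1})$. Property 1 gives two expressions for this matrix:
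$$
N=(1-w)J^\top+wJ^\top JK=(1-w)J^\top+wP^{-1}DJ^\top .
$$
The first expression and (4) give
$$
\|N\|\le G(1-w)+G^2w\sqrt\Delta\le G(\sqrt a+G)\sqrt{\widetilde\Delta}.
$$
Since $0\preceq D\preceq P$, we have $\|P^{-1/2}D\|\le\|P^{-1/2}D^{1/2}\|\,\|D^{1/2}\|\le\sqrt\Delta$. The second expression and $\|P\|\le\rho$ then give
$$
\|P^{1/2}N\|\le G\sqrt\rho\,(1-w)+Gw\sqrt\Delta\le G(\sqrt{a\rho}+1)\sqrt{\widetilde\Delta}.
$$
Apply Jensen's inequality and (5), and note that $(\sqrt{a\rho}+1)^2\le2(1+a\rho)\le2e^{a\rho}$. This yields
$$
\|g-v\|\le G(\sqrt a+G)\sqrt\beta,\qquad \|g-v\|_P^2\le2G^2e^{a\rho}\beta.\tag{8}
$$

*Step 4: descent.* Smoothness, (7) and (8) give
$$
\begin{aligned}
\mathbb E\big[w(f(\theta^+)-f(\theta))\big]
&\le-g^\top Pv+\tfrac L2\beta\\
&=-\|v\|_P^2-(g-v)^\top Pv+\tfrac L2\beta\\
&\le-\|v\|_P^2+\big(G\sqrt a+G^2+\tfrac L2\big)\beta .
\end{aligned}
$$
We have $G\sqrt a=\sqrt{\kappa\cdot AG^2}\le(\kappa+AG^2)/2$. Since $\kappa=L+(A+6)G^2$, the last coefficient is at most $\kappa-2G^2$. Substituting in (6) and using (8) again,
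$$
\begin{aligned}
\mathbb EV(\theta^+,\rho-\Delta)-V(\theta,\rho)
&\le-e^{a\rho}\big(\|v\|_P^2+2G^2\beta\big)\\
&\le-\|v\|_P^2-\|g-v\|_P^2\le-\tfrac12\|g\|_P^2.\qquad∎
\end{aligned}
$$

#### C.2.2 Proof of Theorem 3.1(i)

Let $\rho_t=M_T-\sum_{k<t}\Delta_k$, which is $\mathscr F_{t-1}$-measurable. By Property 2, $\rho_t\ge\operatorname{tr}P_t$ for $t\le T$, and $\rho_{T+1}=\operatorname{tr}(P_T-D_T)\ge0$. Put $U_t=V(\theta_t,\rho_t)\ge0$. Lemma 4.1 and $P_t\succeq\eta_tI$ give
$$
\mathbb E[U_{t+1}\mid\mathscr F_{t-1}]\le U_t-\tfrac12\eta_t\|g_t\|^2.\tag{9}
$$
Take expectations and sum over $t\le T$. ∎

#### C.2.3 Proofs of Theorem 3.2(i) and Corollary 3.1

Define $\rho_t$ with $M_\infty$ in place of $M_T$. Then (9) holds for all $t$, so $U_t$ converges a.s. The sequence $\rho_t$ is nonnegative and nonincreasing, so it converges too. The second form of (2) now shows that $f(\theta_t)$ converges. The bound on its supremum follows from $f(\theta_t)-f^*\le U_t$ and Lemma B.1(a).

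Summing (9) gives $\sum_t\eta_t\mathbb E\|g_t\|^2<\infty$, and hence $\sum_t\eta_t\|g_t\|^2<\infty$ a.s. Property 2 gives $\eta_t\ge1/((p^{-1}+G^2)t)$. Apply Lemma B.1(d) to $\|g_t\|^2$ and to $\mathbb E\|g_t\|^2$. This proves the theorem.

For the corollary, multiply $h$ by a smooth compactly supported function of $\theta$ that equals $1$ on $\{\|\theta\|\le n+1\}$. The new model is bounded together with its first two derivatives, so it satisfies Assumptions 2.1–2.3 with $A=0$. On the event $\sup_t\|\theta_t\|\le n$, the two models produce the same iterates, risks and gradients. Apply the theorem and take the union over $n\in\mathbb N$. ∎

#### C.2.4 Proof of Lemma C.1

Let $\overline\Delta_t=\mathbb E[\Delta_t\mid\mathscr F_{t-1}]$ and $W_t=W(\theta_t)$. Since $\mathbb E\sum_t\overline\Delta_t=\mathbb E\sum_t\Delta_t\le M$, the sum $\sum_t\overline\Delta_t$ is finite a.s. By Theorem 3.2(i), $\sup_tW_t<\infty$ a.s. Each $W_t$ is integrable by (9).

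Property 1 gives
$$
e_t=-P_t(J_t^\top r_t-g_t)+D_tJ_t^\top r_t .
$$
The first term is a martingale difference. Since $\|P_t\|\le M$, its conditional second moment is at most
$$
W_t\,\mathbb E[\|J_tP_t\|_{\rm F}^2\mid\mathscr F_{t-1}]\le(1+G^2M)W_t\overline\Delta_t .
$$
The norm of the second term has conditional expectation at most $G\sqrt{W_t}\,\overline\Delta_t$. Both bounds are summable a.s., so Lemma B.1(b) and (c) apply. ∎

#### C.2.5 Proof of Lemma C.2

Let $\tau_t=\operatorname{tr}P_t$, $Z_t=\ln(\tau_t/\eta_t)$ and $\eta_t^+=\eta_t/(1+G^2\eta_t)$. By (3), $\tau_t-\Delta_t\ge d\eta_t^+$. Therefore
$$
\frac{\tau_{t+1}}{\eta_{t+1}}=\frac{\tau_t-\Delta_t+dq_t}{\eta_t^++q_t}\le\frac{\tau_t-\Delta_t}{\eta_t^+}.
$$
Take logarithms and use $\ln(1+x)\le x$:
$$
Z_{t+1}-Z_t\le G^2\eta_t-\frac{\overline\Delta_t}{\tau_t}+\xi_t,\qquad \xi_t=\frac{\overline\Delta_t-\Delta_t}{\tau_t}.\tag{10}
$$
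Property 1 gives $\Delta_t\le G^2\tau_t^2$. The martingale differences $\xi_t$ thus satisfy
$$
\sum_t\mathbb E\xi_t^2\le\sum_t\mathbb E\frac{\Delta_t^2}{\tau_t^2}\le G^2M .
$$
Their sum converges, so $\Xi:=\sup_{i\le j}|\sum_{t=i}^j\xi_t|$ is finite a.s.

Call $t$ *bad* if $\|g_t\|>\varepsilon_0$. By Theorem 3.2(i), $H:=\sum_{t\text{ bad}}\eta_t$ is finite a.s. If $t$ is not bad, then
$$
\overline\Delta_t\ge\frac{\operatorname{tr}(P_tF(\theta_t)P_t)}{1+G^2M}\ge c\,\tau_t^2,\qquad c=\frac{\mu}{d(1+G^2M)}.
$$
Let $z=\max\{Z_1,\ln(G^2/c)\}$. Whenever $Z_t>z$, we have $c\tau_t\ge G^2\eta_t$, and (10) gives
$$
Z_{t+1}-Z_t\le\xi_t+G^2\eta_t\mathbf 1\{t\text{ bad}\}.
$$
Suppose $Z_j>z$, and let $i<j$ be the last earlier index with $Z_i\le z$. Use (10) at time $i$, where $\eta_i\le M$, and the last display at the times $i<t<j$. This gives $Z_j\le z+G^2(M+H)+\Xi$, which does not depend on $j$. ∎

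#### C.2.6 Proof of Theorem 3.3(i)

By Theorem 3.2(i), almost surely $f(\theta_t)$ converges and $\liminf_t\|g_t\|=0$. In case (a), the limit of the risk must then be $f^*$, and $\|g_t\|^2\le2L(f(\theta_t)-f^*)\to0$.

In case (b), fix a path on which Theorem 3.2(i) and Lemmas C.1 and C.2 hold. Let $\Lambda=\sup_t\|P_t\|/\eta_t<\infty$. Suppose that $\limsup_t\|g_t\|>2\varepsilon>0$. Then there are arbitrarily large $i<j$ with $\|g_i\|>2\varepsilon$, $\|g_j\|<\varepsilon$, and $\|g_t\|\ge\varepsilon$ for $i\le t<j$. For each such pair,
$$
\varepsilon\le L\|\theta_j-\theta_i\|\le\frac{L\Lambda}{\varepsilon}\sum_{t\ge i}\eta_t\|g_t\|^2+L\Big\|\sum_{t=i}^{j-1}e_t\Big\|.
$$
The right side tends to zero as $i\to\infty$, a contradiction.

In both cases, (9) gives $\sup_t\mathbb E\|g_t\|^2\le2LV(\theta_1,M_\infty)$. Hence $\|g_t\|$ is uniformly integrable and converges to zero in $L_1$. ∎

#### C.2.7 Proof of Theorem 3.4(i)

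When $A=0$, we have $V(\theta,\rho/\lambda)\le V(\theta,\rho)/\lambda$ for $\rho\ge0$ and $\lambda\in(0,1]$. Put $U_t=V(\theta_t,\operatorname{tr}P_t)/\Gamma_t$. By Property 2 and Lemma 4.1,
$$
\mathbb E[U_{t+1}\mid\mathscr F_{t-1}]\le\frac{\mathbb E[V(\theta_{t+1},\operatorname{tr}P_t-\Delta_t)\mid\mathscr F_{t-1}]}{\Gamma_t}\le U_t-\frac{\eta_t}{2\Gamma_t}\|g_t\|^2 .
$$
Sum over $t$ and use $\eta_t/\Gamma_t\ge1/((p^{-1}+G^2)\Sigma_t)$. ∎

## Appendix D: Proofs of the Lower Bounds

On an elementary instance, $r_t=h(\theta_t)$ and $g_t=J_t^\top r_t$. In all constructions below, $J_t^\top J_t$ is diagonal. Hence $P_t$ is diagonal, $\mathcal B$ has no effect, and Property 1 reduces the algorithm to
$$
P_t^+=(P_t^{-1}+J_t^\top J_t)^{-1},\qquad \theta_{t+1}=\theta_t-P_t^+g_t,\qquad P_{t+1}=P_t^+/\lambda_t+q_tI.\tag{11}
$$
We always start at $\theta_1=0$. In Sections D.2–D.4, we first define a trajectory by (11) from prescribed residuals and Jacobians. We then build a model that has those values along the trajectory. By induction, the algorithm follows that trajectory.

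### D.1 Proof of Theorem 3.1(ii)

Compute $\eta_t$ with $G^2=2$, and let $\varepsilon>0$ satisfy $\varepsilon^2=\min\{1,1/(6\sum_{t\le T}\eta_t)\}$. Take
$$
h(\theta)=(\cos\theta,\ \sin\theta,\ 2-\sin\varepsilon\theta).
$$
Then $1\le J^\top J\le2$, $\|h\|^2\le10$ and $f(0)-f^*=3/2$. Moreover,
$$
f'(\theta)=-\varepsilon(2-\sin\varepsilon\theta)\cos\varepsilon\theta,\qquad |f'|\le3\varepsilon,\qquad |f''|\le4 .
$$
Since $P_{t+1}\le P_t/(1+P_t)+q_t$, induction gives $P_t\le2\eta_t$. Thus $|\theta_{t+1}-\theta_t|\le6\varepsilon\eta_t$, and $|\varepsilon\theta_t|\le1$ for $t\le T$. It follows that $|g_t|\ge\varepsilon\cos1\ge\varepsilon/2$. ∎

### D.2 Proof of Theorem 3.2(ii)

Partition the positive integers into consecutive finite blocks, each with $\sum q_t\ge1$. Let $n_k$ be the last index of block $k$. On that block put $s_t=2^{t-n_k}$, and put $z_t=1$ if $k$ is odd and $z_t=2$ if $k$ is even. Then $s_{t+1}\le2s_t$ for all $t$, and $\sum s_t^2\le4/3$ on each block.

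Prescribe $r_t=z_t$ and $J_t=-s_t$. Writing $x_t=\theta_t$ and $R_b(P)=P/(1+bP)$, recursion (11) becomes
$$
P_{t+1}=R_{s_t^2}(P_t)+q_t,\qquad x_{t+1}-x_t=\frac{s_tz_t}{P_t^{-1}+s_t^2}.
$$
The maps $R_b$ are increasing and $1$-Lipschitz on $[0,\infty)$, and $R_b\circ R_{b'}=R_{b+b'}$. In particular, $R_b(P)+q\ge R_b(P+q)$. Induction along block $k$ therefore gives
$$
P_{n_k+1}\ge R_{\sum s_t^2}\Big(\sum q_t\Big)\ge R_{4/3}(1)=3/7,
$$
where the sums run over that block. Also $P_{t+1}^{-1}\le P_t^{-1}+s_t^2$. Hence, for all $t$,
$$
P_t^{-1}+s_t^2\le c_0:=\max\{1/p,\,7/3\}+4/3 .
$$

In the notation of Lemma B.2, this gives $\ell_t\ge s_t/c_0$ and $x_t\to\infty$. We have $s_t+s_{t+1}\le3c_0\ell_t$. The value $z_t$ changes only after a step with $s_t=1$, so $|z_{t+1}-z_t|\le c_0^2\ell_t^2$. The lemma gives an elementary instance with $h(x_t)=z_t$ and $h'(x_t)=-s_t$. On it, $f(\theta_t)=z_t^2/2$ and $|g_{n_k}|\ge1$. ∎

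### D.3 Proof of Theorem 3.3(ii)

Write $\theta=(x,y)$. We use the model
$$
h(x,y)=\big(\varphi(x),\ \ 1+\psi(x)\sin(y-\omega(x)),\ \ \sin(y-\omega(x))\big)
$$
and arrange that
$$
\varphi(x_t)=1,\qquad \varphi'(x_t)=-s_t,\qquad \omega(x_t)=y_t,\qquad \omega'(x_t)=0.\tag{12}
$$
With $\psi_t=\psi(x_t)$, these conditions give
$$
r_t=(1,1,0),\qquad J_t^\top J_t=\operatorname{diag}(s_t^2,\ 1+\psi_t^2),\qquad g_t=(-s_t,\psi_t).
$$

*The slopes.* Let $\overline\eta_t$ be the sequence (1) with $G=1$. Whatever $\psi$ is, the second diagonal entry of $P_t$ is at most $\overline\eta_t$. Summing (1) gives $\sum_t\overline\eta_t^2/(1+\overline\eta_t)\le p+\sum_tq_t$, so $\overline\eta_t\to0$. Choose integers $b_k\ge1$ such that $\overline\eta_t\le4^{-k}$ for all $t\ge b_k$.

Build $(s_t)$ in stages $k=1,2,\dots$. Stage $k$ begins with a ramp $2^{-k-b_k},\dots,2^{-k-1}$ that doubles at each step. It ends with a plateau of $2^k$ steps equal to $2^{-k}$. Then $s_{t+1}\le2s_t$ and $\sum_ts_t^2\le\sum_k(4^{-k}/3+2^{-k})\le2$.

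*The first coordinate.* The sequence $x_t$ given by (11) does not depend on $\psi$. With $c_1=1/p+2$, it satisfies $x_{t+1}-x_t\ge\ell_t\ge s_t/c_1$. Each plateau advances it by at least $1/c_1$, so $x_t\to\infty$. Since $s_t+s_{t+1}\le3c_1\ell_t$, Lemma B.2 provides $\varphi$.

*The bumps.* Let plateau $k$ start at time $t_k$, and put $j_k=t_k+2^{k-1}$. The point $x_{j_k}$ is at distance at least $1/(2c_1)$ from both $x_{t_k}$ and $x_{t_k+2^k}$. With $\chi$ as in the proof of Lemma B.2, set
$$
\psi(x)=\sum_k\chi\big(c_1|x-x_{j_k}|\big).
$$
The summands are translates of one smooth bump and have disjoint supports. So $0\le\psi\le1$, and $\psi$ has bounded derivatives. Moreover, $\psi_{j_k}=1$, and $\psi_t=0$ outside the plateaus.

*The second coordinate.* Define $y_t$ by (11). Outside the plateaus, $y_{t+1}=y_t$. On plateau $k$ we have $t\ge b_k$, so
$$
|y_{t+1}-y_t|\le\overline\eta_t\le4^{-k}=s_t^2\le c_1^2\ell_t^2 .
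$$
Lemma B.2 provides $\omega$. The model and its first two derivatives are bounded, so the instance is elementary. On it, $f(\theta_t)=1$ for all $t$ and $\|g_{j_k}\|\ge1$ for all $k$. ∎

### D.4 Proof of Theorem 3.4(ii)

Take
$$
h(x,y)=\big(\varphi(x),\ 1+\sin(y-\omega(x))\big)
$$
subject to (12), now with $s_t=(\Gamma_t\Sigma_t)^{-1/2}$. Then $r_t=(1,1)$, $J_t=\operatorname{diag}(-s_t,1)$ and $g_t=(-s_t,1)$.

With $q_t\equiv0$, recursion (11) gives $\Gamma_t(P_t^+)^{-1}=p^{-1}I+\sum_{k\le t}\Gamma_kJ_k^\top J_k$. Since $\Gamma_ks_k^2=1/\Sigma_k$,
$$
x_{t+1}-x_t=\frac{\sqrt{\Gamma_t/\Sigma_t}}{p^{-1}+\sum_{k\le t}1/\Sigma_k},\qquad y_{t+1}-y_t=-\frac{\Gamma_t}{p^{-1}+\Sigma_t}.
$$
Let $c_2=p^{-1}+\sum_k1/\Sigma_k$. It is finite by hypothesis, and it exceeds $1$ because $\Sigma_1=1$. Since $\Gamma_t\ge1$ is nondecreasing, we have $1/t\le\Gamma_t/\Sigma_t\le1$ and $s_{t+1}\le s_t\le\sqrt{\Gamma_t/\Sigma_t}$. Therefore $x_t\to\infty$ and
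$$
\ell_t\ge\frac{\sqrt{\Gamma_t/\Sigma_t}}{c_2},\qquad s_t+s_{t+1}\le2c_2\ell_t,\qquad |y_{t+1}-y_t|\le c_2^2\ell_t^2 .
$$

Lemma B.2 provides $\varphi$ and $\omega$. The function $\omega$ may be unbounded, but it enters $h$ only through the sine, and its first two derivatives are bounded. The instance is therefore elementary, and $\|g_t\|^2=1+s_t^2\ge1$ for every $t$. ∎
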